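# Global convergence of a box-constrained projective stochastic-gradient method for identifying the potential in a system of elliptic equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard convergence theory of gradient type methods for nonlinear ill-posed problems is local and rests on the tangential cone condition. We remove both restrictions for the classical test problem of that theory, the identification of $c$ in $-\Delta u_i+cu_i=f_i$ from $L^2$ measurements of the states on the whole domain.

We consider Dirichlet problems in dimension at most three, with finitely many bounded, nonnegative, nonzero sources. The true potential lies strictly between two known bounds. These may be arbitrarily far apart, provided the lower one keeps the equation coercive. The iteration is the projective stochastic-gradient (pSGD) method of Rabelo, Saporito, Leitão and Madureira, with iterates clipped to the bounds and with its parameter $\eta$ sufficiently close to one.

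For exact data we prove almost sure convergence in $L^2$ from **every** initial guess between the bounds. For noisy data we prove the corresponding regularization property. The exact data result also covers clipped SGD with a small constant stepsize and, for a single equation, the clipped Landweber iteration.

Two examples show what has to be overcome. In the first, the negative gradient points away from the solution. In the second, with two equations and variable bounds, the Landweber iteration is trapped by a spurious local minimum, whereas pSGD converges almost surely.

**Keywords.** Ill-posed problems; Parameter identification; Global convergence; SGD method; Projective method.

**AMS Classification:** 65J20, 47J06, 35R30.

## 1 Introduction

We show that the pSGD method of [12], when clipped to a box and sufficiently under-relaxed, needs no good initial guess for the PDE problem on which it was tested.

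### Problems under consideration

Let $\Omega\subset\mathbb R^d$, $d\le3$, and let $F_i(c):=u_i$ be the solution of

$$-\Delta u_i+cu_i=f_i\ \text{ in }\Omega,\qquad u_i=0\ \text{ on }\partial\Omega,\qquad i=0,\dots,N-1. \tag{1}$$

The task is to recover a potential $c^*$ from data $y_i^\delta$ with $\|y_i^\delta-y_i\|\le\delta_i$, where $y_i=F_i(c^*)$. Both the parameter space and the data space are $L^2(\Omega)$. The case $N=1$ is the benchmark of Hanke, Neubauer and Scherzer [3, Example 4.2]. The unit cube with 27 Gaussian sources is treated numerically in [12, Section 4.3].

Earlier work falls into two groups.

- **Local analysis of gradient type methods.** The Landweber iteration [3], its projective Kaczmarz version [11] and stochastic versions [5, 12, 13] are analyzed under the weak tangential cone condition (wTCC)
$$\|F_i(\bar c)-F_i(c)-F_i'(c)(\bar c-c)\|\le\eta\|F_i(\bar c)-F_i(c)\|,\qquad\eta<1, \tag{2}$$
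or stronger conditions. For (1), this holds in a small ball around $c^*$. Kindermann [8] weakens (2), still in a local setting.
- **Methods designed to avoid this restriction.** These replace the adjoint of the derivative [10], replace least squares by another functional or estimator [9, 14], or treat a discretized problem with a dedicated solver [4].

To our knowledge, norm convergence from arbitrary initial guesses has not been proved for an iteration that follows the ordinary least-squares gradients of (1), even for $N=1$.

### The rationale behind the analysis

The local theory relies on the monotonicity of $\|c_k-c^*\|$. This fails far from $c^*$, and we replace it in three steps.

1. For a single equation, an increase of the error is paid for by a decrease of the residual.
2. For several equations, we correct finitely many components of the error. The squared norm of the corrected error decreases on average once the residual is small, even if the error is still large.
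3. While the residual is large, one fixed equation makes a definite amount of progress each time it is drawn. This yields a bounded submartingale on the whole box.

Some ingredients are known. The identity (3) below is a familiar property of bilinear problems, related to range invariance [7]. Compensating an unfavorable gradient by the decrease of the functional is an idea found in [8]. The choice of indices with minimal residual in Theorem 3.7 comes from [3]. For $N=1$ the image of the box under $F_0$ is convex, so the decay of the residual is related to hidden convexity [1]. That observation gives no norm convergence, and for $N=2$ spurious local minima can occur.

### Outline of the manuscript

Section 2 contains the assumptions and the iteration. Section 3.1 proves global convergence for exact data (Theorem 3.7). It also gives an interior rate for bounded stepsizes, constant bounds and smooth coefficients (Theorem 3.8). Section 3.2 proves the regularization property (Theorem 3.9). Section 4 presents the two examples, and Section 5 states what remains open.

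## 2 The method under investigation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_q$ for the $L^q$ norm. We set $V:=H_0^1(\Omega)$ with $\|v\|_V:=\|\nabla v\|$.

### 2.1 Main assumptions

**(A1)** The set $\Omega\subset\mathbb R^d$, $d\le3$, is bounded, open and connected. The bounds $a\le b$ belong to $L^\infty(\Omega)$, and $-\Delta+a$ is coercive on $V$. We set $K:=\{c:\ a\le c\le b\text{ a.e.}\}$.

**(A2)** Each $f_i\in L^\infty(\Omega)$ is nonnegative and not identically zero.

**(A3)** There is $m>0$ with $a+m\le c^*\le b-m$ a.e.

**(A4)** The relaxation parameters $\theta_k\in(0,2)$ are deterministic, and $\inf_k\theta_k>0$.

**(A5)** We have $1-\omega/2\le\eta<1$ and $\gamma>\frac{1+\eta}{1-\eta}C_F$. Here $C_F:=\max_i\sup_{c\in K}\|F_i'(c)\|$, and $\omega\in(0,1/4]$ is the constant fixed in Proposition 3.5. It depends only on $\Omega,a,b$ and the sources.

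**(A6)** The stopping index satisfies $k_\delta^*\to\infty$ as $\delta\to0$.

In (A5), $\eta$ is only a parameter of the algorithm; we do not assume (2). Small negative constants $a$ satisfy (A1). Hence every nonnegative $c^*\in L^\infty(\Omega)$ satisfies (A3) for a suitable box, including the one in [12, Section 4.3].

The letter $C$ denotes constants depending only on $\Omega,a,b$ and the sources. Further dependence is shown by a subscript.

### 2.2 Properties of the forward operators

For $c\in K$ let $G_c:=(-\Delta+c)^{-1}$. This operator is self-adjoint and injective on $L^2(\Omega)$. We have $F_i(c)=G_cf_i$ and $F_i'(c)h=-G_c(hF_i(c))$.

**Lemma 2.1.** *Let (A1), (A2) hold, $c,c'\in K$ and $v\in L^2(\Omega)$.*

*(i) We have*
$$\|G_cv\|_V\le C\|v\|_{V^*},\quad \|G_cv\|_\infty\le C\|v\|,\quad \|G_cv\|\le C\|v\|_1,\quad \|G_{c'}v\|\le C\|G_cv\|.$$

*(ii) The difference $F_i(c')-F_i(c)$ is bounded by $C\|c'-c\|$ in $V$ and in $L^\infty$. Moreover,*
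$$\|F_i(c')-F_i(c)-F_i'(c)(c'-c)\|\le C\|c'-c\|^2.$$

*(iii) On each open $E\Subset\Omega$, the function $F_i(c)$ has a positive lower bound and is bounded in $W^{1,\infty}(E)\cap W^{2,3}(E)$. These bounds are uniform in $c\in K$, and $\|\Delta F_i(c)\|_\infty\le C$.*

*Proof.* The first estimate in (i) is coercivity. The second follows from [2, Theorem 8.16], applied to $-\Delta G_cv=v-cG_cv$, since $d\le3$. The third is dual to the second. The fourth estimate and (ii) follow from $G_{c'}-G_c=-G_{c'}(c'-c)G_c$.

Testing with negative parts shows that $G_c$ preserves positivity. Thus $F_i(c)-F_i(b)=G_c((b-c)F_i(b))\ge0$. The function $F_i(b)$ is continuous and positive in $\Omega$ by the strong maximum principle. The remaining claims follow from (1) and interior $W^{2,q}$ estimates [2, Theorem 9.11]. $\square$

For $c\in K$ we use the notation
$$e:=c-c^*,\quad \sigma:=\|e\|_{V^*},\quad u_i:=F_i(c),\quad r_i:=u_i-y_i,\quad p_i:=G_cr_i,\quad g_i:=F_i'(c)^*r_i=-u_ip_i.$$
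The argument $c$ is displayed when needed. The quantities $\|e\|_\infty$, $\sigma$ and $\|r_i\|$ are bounded by $C$.

Subtracting the equations for $u_i$ and $y_i$ gives

$$r_i=-G_c(ey_i),\qquad \langle ey_i,p_i\rangle=-\|r_i\|^2,\qquad \langle g_i,e\rangle=\|r_i\|^2-\langle er_i,p_i\rangle. \tag{3}$$

In particular, $c\ne c^*$ implies $r_i\neq0$ and $g_i\ne0$ for every $i$. The product rule, Lemma 2.1(i) and the second identity in (3) yield

$$\|y_ip_i\|_V\le C\|r_i\|,\qquad \|r_i\|\le C\sigma. \tag{4}$$

Finally, $r_i-F_i'(c)e=G_c(er_i)$ has norm at most $C\|e\|\|r_i\|$. So there is $\rho>0$ such that

$$\|r_i-F_i'(c)e\|\le\tfrac12\|r_i\|\qquad\text{whenever }\|e\|\le\rho. \tag{5}$$

This is the local cone condition of [3]. The next lemma compares different equations on all of $K$.

**Lemma 2.2.** *Let (A1)–(A3) hold and $\chi\in C_c^\infty(\Omega)$. For all $c,c'\in K$ and all indices $i,l$,*

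*(a) $|\langle e,\chi\rangle|\le C_\chi\|r_l\|$;*

*(b) $\|G_{c'}(\chi F_i(c')e)\|\le C_\chi\|r_l\|$;*

*(c) $\|\chi(r_i/y_i-r_l/y_l)\|_V\le C_\chi(\|r_i\|+\|r_l\|)$.*

*Moreover, $\sup\{\sigma(c):c\in K,\ \|r_0(c)\|\le s\}\to0$ as $s\to0$.*

*Proof.* Let $\mu$ have compact support in $\Omega$, with $\mu$, $\nabla\mu$ and $\Delta\mu$ bounded by a number $M$. By (3),
$$(-\Delta+c)(\mu r_l)=-\mu y_le-2\operatorname{div}(r_l\nabla\mu)+r_l\Delta\mu .$$
The last two terms have $V^*$ norm at most $CM\|r_l\|$. Hence

$$\|\mu r_l+G_c(\mu y_le)\|_V\le CM\|r_l\|. \tag{6}$$

By Lemma 2.1(iii), both $\mu=\chi/y_l$ and $\mu=\chi F_i(c')/y_l$ are allowed, with $M\le C_\chi$.

The first choice shows that $\chi r_l/y_l+G_c(\chi e)$ is bounded by $C_\chi\|r_l\|$ in $V$. Subtracting this function for two indices gives (c). The second choice and the last estimate in Lemma 2.1(i) give (b). Assertion (a) follows from $\langle e,\chi\rangle=-\langle r_l,(-\Delta+c)(\chi/y_l)\rangle$.

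If $\|r_0(c_n)\|\to0$, then (a) and the boundedness of $K$ give $c_n\rightharpoonup c^*$. The last assertion follows because $L^2(\Omega)$ embeds compactly in $V^*$. $\square$

### 2.3 The clipped pSGD iteration

Let $\Pi v:=\min\{b,\max\{a,v\}\}$ be the metric projection onto $K$. Let $I_0,I_1,\dots$ be independent and uniformly distributed on $\{0,\dots,N-1\}$, and let $\mathcal F_k$ be the $\sigma$-algebra generated by $I_0,\dots,I_{k-1}$.

Start from any $c_0^\delta=c_0\in K$. With $r^\delta:=F_{I_k}(c_k^\delta)-y_{I_k}^\delta$ and $g^\delta:=F_{I_k}'(c_k^\delta)^*r^\delta$, set

$$c_{k+1}^\delta:=\Pi\big(c_k^\delta-\theta_k\lambda_k^\delta g^\delta\big),\qquad
\lambda_k^\delta:=\frac{\|r^\delta\|\big((1-\eta)\|r^\delta\|-(1+\eta)\delta_{I_k}\big)}{\|g^\delta\|^2} \tag{7}$$

if $\|g^\delta\|>\gamma\delta_{I_k}$, and $c_{k+1}^\delta:=c_k^\delta$ otherwise. Apart from $\Pi$, this is iteration (6) of [12]. In particular, the stepsizes are not truncated.

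For exact data we analyze the more general iteration

$$c_{k+1}=\Pi\big(c_k-t_kg_{I_k}(c_k)\big),\qquad t_-\le t_k\le\omega\,\frac{\|r_{I_k}(c_k)\|^2}{\|g_{I_k}(c_k)\|^2}. \tag{8}$$

Here $t_->0$ is fixed and $t_k$ is a function of $I_0,\dots,I_k$. If $c_k=c^*$, the sequence stays there.

**Remark 2.3 (Methods covered).** Under (A4) and (A5), iteration (7) with $\delta=0$ satisfies (8) with $t_-=(1-\eta)C_F^{-2}\inf_k\theta_k$. Truncating its stepsizes at any positive level, as in [6, 11], preserves (8), possibly with a smaller $t_-$. Every constant stepsize $0<t\le\omega C_F^{-2}$ also satisfies (8). This gives SGD and, for $N=1$, the Landweber iteration.

## 3 Convergence analysis

Assumptions (A1)–(A3) are in force throughout this section.

### 3.1 The exact data case

Until $\omega\in(0,1/4]$ is fixed in Proposition 3.5, it is a free parameter. No constant $C$ depends on it.

**Remark 3.1 (Notation).** Consider one step of (8) from $c\in K$, with index $i$ and stepsize $t$. A superscript $+$ marks values after the step. Set
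$$h:=c^+-c,\qquad \nu:=-tg_i-h,\qquad D:=t\|r_i\|^2.$$
Thus $\nu$ is the part of the step removed by clipping. Pointwise, $h$ and $\nu$ lie between $0$ and $-tg_i$. We have $c^+=b$ where $\nu>0$, and $c^+=a$ where $\nu<0$. So (A3) gives $e^+\nu\ge m|\nu|$, and therefore

$$\|h\|^2\le t^2\|g_i\|^2\le\omega D,\qquad \langle g_i,h\rangle\le-\frac{\|h\|^2}{t},\qquad e\nu\ge m|\nu|-t^2g_i^2\ \text{ a.e.} \tag{9}$$

We have $|\langle(1-\zeta)er_i,p_i\rangle|\le C\|1-\zeta\|\,\|r_i\|^2$ for any cutoff $\zeta$. We can therefore fix $\zeta\in C_c^\infty(\Omega)$, $0\le\zeta\le1$, depending only on $\Omega,a,b$ and the sources, such that

$$|\langle(1-\zeta)er_i,p_i\rangle|\le\tfrac18\|r_i\|^2\qquad\text{for all }c\in K\text{ and all }i. \tag{10}$$

**Proposition 3.2.** *Every step of (8) satisfies*

$$\langle e,h\rangle\le-\big(\tfrac78-C\omega\big)D+C\|r_i\|\|h\|, \tag{11}$$

$$\|r_i^+\|^2-\|r_i\|^2\le-\frac{2\|h\|^2}{t}+C\omega D. \tag{12}$$

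*Proof.* Since $h+\nu=tu_ip_i$, we obtain from (3) and (10)
$$\langle e,h+\nu\rangle=-D+t\langle er_i,p_i\rangle\le-\tfrac78D+\langle\zeta er_i/u_i,\,h+\nu\rangle .$$
Set $w:=1-\zeta r_i/u_i=1-\zeta+\zeta y_i/u_i$. Then
$$\langle e,h\rangle\le-\tfrac78D+\langle\zeta er_i/u_i,h\rangle-\int_\Omega we\nu .$$
The positivity of the states gives $0\le w\le C$. By (9), the last term is at most $C\omega D$. This proves (11).

Lemma 2.1(ii) gives $\|r_i^+\|^2-\|r_i\|^2\le2\langle g_i,h\rangle+C\|h\|^2$. Together with (9), this proves (12). $\square$

We combine these estimates through Young's inequality,

$$C\|r_i\|\|h\|\le\tfrac14D+C^2\|h\|^2/t. \tag{13}$$

**Corollary 3.3 (One equation).** *There is $\Lambda_0\le C$ such that, for sufficiently small $\omega$, a step with index $i$ decreases $\|e\|^2+\Lambda_0\|r_i\|^2$ by at least $D$. In particular, for $N=1$,*
$$\sum_{k\ge0}t_k\|F_0(c_k)-y_0\|^2\le\|c_0-c^*\|^2+\Lambda_0\|F_0(c_0)-y_0\|^2 .$$

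*Proof.* By (9), (11) and (13), there is $\Lambda_0$ with
$$\|e^+\|^2-\|e\|^2\le-\big(\tfrac32-C\omega\big)D+2\Lambda_0\|h\|^2/t.$$
Add $\Lambda_0$ times (12). $\square$

The functional in Corollary 3.3 depends on $i$, so it does not control a sequence that switches between equations. We now construct one that does.

The embedding $V\subset L^2(\Omega)$ is compact. So for every $\tau>0$ there is an orthogonal projection $P$ onto a finite dimensional subspace of $C_c^\infty(\Omega)$ with $\|(I-P)v\|\le\tau\|v\|_V$ on $V$. By (4), we can fix $P$, depending only on $\Omega,a,b$ and the sources, such that

$$\big|\langle\zeta er_i/y_i,\,(I-P)(y_ip_i)\rangle\big|\le\tfrac18\|r_i\|^2\qquad\text{for all }c\in K\text{ and all }i. \tag{14}$$

Define
$$S_i:=P(\zeta er_i/y_i),\qquad W(c):=\|e-S_0\|^2 .$$

**Lemma 3.4.** *There is $\Lambda\le C$ such that every step with index $0$ satisfies*

$$W(c^+)-W(c)\le-\big(\tfrac32-C\omega\big)D+2\Lambda\|h\|^2/t. \tag{15}$$

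*Every step with an arbitrary index $i$ satisfies*

$$W(c^+)-W(c)\le-\big(\tfrac32-C\omega\big)D-2m\|\nu\|_1+C\sigma\big(D+\|\nu\|_1+\|r_0\|^2+\|r_i\|^2\big). \tag{16}$$

*Proof.* **Step 1: The correction varies slowly.** Let $(\varphi_j)$ be an orthonormal basis of the range of $P$. Testing against the $\varphi_j$ and using Lemma 2.2(a) and (c), we get

$$\|S_i\|_\infty\le C\|r_i\|,\qquad \|Pe\|\le C\|r_0\|,\qquad \|S_i-S_0\|\le C\sigma(\|r_0\|+\|r_i\|). \tag{17}$$

For the last bound, note that $\langle S_i-S_0,\varphi_j\rangle$ is the pairing of $e$ with $\varphi_j\zeta(r_i/y_i-r_0/y_0)\in V$.

Next, write
$$B:=S_0^+-S_0=P(\zeta hr_0^+/y_0)+P\big(\zeta e(r_0^+-r_0)/y_0\big).$$
The first term has norm at most $C\|h\|\|r_0^+\|$, and the second at most $C\sigma\|r_0^+-r_0\|_V$. By (4) and Lemma 2.1(ii),
$$\|B\|\le C\|h\|(\sigma+\|h\|)\le C\|h\|.$$
Now expand $W(c^+)=\|e-S_0+h-B\|^2$. Since $\langle e-S_0,B\rangle=\langle Pe-S_0,B\rangle$, estimates (9) and (17) give

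$$W(c^+)-W(c)\le2\langle e-S_0,h\rangle+C\sigma\|r_0\|\|h\|+C\omega D. \tag{18}$$

For $i=0$, the right hand side is at most $2\langle e,h\rangle+C\|r_0\|\|h\|+C\omega D$. So (15) follows from (11) and (13).

**Step 2: The correction cancels the nonlinearity.** Using $u_i=y_i+r_i$, we write
$$(e-S_i)u_i=ey_i+(1-\zeta)er_i+y_i(I-P)(\zeta er_i/y_i)-S_ir_i .$$
Pair this identity with $tp_i$. The first three terms are handled by (3), (10) and (14), and the last by (17) and (4). This gives
$$\langle e-S_i,h+\nu\rangle\le-\tfrac34D+C\sigma D .$$
By (9), (17) and (4),
$$\langle e-S_i,\nu\rangle\ge(m-C\sigma)\|\nu\|_1-\omega D .$$
Subtracting the two inequalities bounds $\langle e-S_i,h\rangle$. By (17), replacing $S_i$ by $S_0$ costs at most $C\sigma(\|r_0\|+\|r_i\|)\|h\|$. Insert the result in (18) and use $\|r_l\|\|h\|\le\|r_l\|^2+D$ for $l\in\{0,i\}$. This proves (16). $\square$

Estimate (15) is useful everywhere, but it concerns only one equation. Estimate (16) concerns all equations, but it is useful only when $\sigma$ is small. The next result joins them. Given $c$ and one admissible stepsize for each index $i$, we denote the corresponding quantities by $c^{[i]}$, $D^{[i]}$ and $\nu^{[i]}$.

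**Proposition 3.5 (Average gain).** *There is $\omega\in(0,1/4]$, depending only on $\Omega,a,b$ and the sources, with the following property. For every $c^*$ as in (A3) and every $t_->0$ there is $\varepsilon>0$ such that*
$$\Phi(c):=W(c)+\Lambda\max\{\|r_0(c)\|^2-2\varepsilon^2,\,0\}$$
*satisfies*

$$\frac1N\sum_i\Phi(c^{[i]})\le\Phi(c)-\frac1N\sum_i\big(D^{[i]}+m\|\nu^{[i]}\|_1\big)\qquad\text{if }\|r_0(c)\|\le\varepsilon, \tag{19}$$

$$\Phi(c^{[0]})\le\Phi(c)-D^{[0]}\le\Phi(c)-t_-\varepsilon^2\qquad\text{if }\|r_0(c)\|>\varepsilon. \tag{20}$$

*Proof.* By the last assertion of Lemma 2.2, we can choose $\varepsilon$ so that $\|r_0\|\le2\varepsilon$ forces the factor $C\sigma$ in (16) to be at most $\min\{m,\frac1{16},\frac{t_-}{16N}\}$. Since $t_-\|r_l\|^2\le D^{[l]}$, for such $c$ we have

$$W(c^{[i]})-W(c)\le-\big(\tfrac{11}8-C\omega\big)D^{[i]}-m\|\nu^{[i]}\|_1+\frac{D^{[0]}}{8N}. \tag{21}$$

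Let $s:=\|r_0\|^2$ and $\psi(s):=\max\{s-2\varepsilon^2,0\}$. We distinguish three cases.

*(I) $s\le\varepsilon^2$ and $i$ is arbitrary.* Here $s^+\le2s+C\|h\|^2$, so $\psi(s^+)-\psi(s)\le C\omega D^{[i]}$.

*(II) $\varepsilon^2<s\le4\varepsilon^2$ and $i=0$.* The function $\psi$ is nondecreasing and 1-Lipschitz. So (12) gives the same bound.

*(III) $s>4\varepsilon^2$ and $i=0$.* Here $\psi(s^+)-\psi(s)=\max\{s^+-s,\,2\varepsilon^2-s\}$. By (9) and $\omega\le1/4$,
$$2\varepsilon^2-s\le-s/2\le-2\omega s\le-2\|h\|^2/t .$$
With (12), this gives $\psi(s^+)-\psi(s)\le-2\|h\|^2/t+C\omega D^{[0]}$.

We use (21) in cases (I) and (II), and (15) in case (III). Neither $\Lambda$ nor any coefficient of $\omega$ depends on $\varepsilon$, $t_-$ or $c^*$. Fix $\omega$ so small that Corollary 3.3 applies and that, in each case, the terms containing $\omega$ add up to at most $D^{[i]}/4$.

In cases (I) and (II) we then obtain
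$$\Phi(c^{[i]})-\Phi(c)\le-\tfrac98D^{[i]}-m\|\nu^{[i]}\|_1+\frac{D^{[0]}}{8N}.$$
Averaging over $i$ in case (I) gives (19). Taking $i=0$ in case (II) gives (20). In case (III) the terms $\|h\|^2/t$ cancel, and $\Phi$ decreases by at least $\frac54D^{[0]}$. $\square$

From now on, $h_k,\nu_k,D_k$ refer to step $k$ of (8), and $e_k:=c_k-c^*$. Note that $0\le\Phi\le\bar\Phi$ on $K$ for some $\bar\Phi\le C$.

**Corollary 3.6.** *Let $T$ be the number of indices $k$ with $\|r_0(c_k)\|>\varepsilon$. For every $c_0\in K$,*

$$\mathbb E[T]\le(2N)^{\bar\Phi/(t_-\varepsilon^2)}. \tag{22}$$

*Moreover, $\sum_k\sum_i\mathbb E\|r_i(c_k)\|^2<\infty$, and $\sum_k(D_k+\|\nu_k\|_1)<\infty$ almost surely.*

*Proof.* Let $A:=\log(2N)/(t_-\varepsilon^2)$ and $Z_k:=\exp(-A\Phi(c_k))$, so that $\exp(-A\bar\Phi)\le Z_k\le1$.

If $\|r_0(c_k)\|\le\varepsilon$, then (19) and Jensen's inequality give $\mathbb E[Z_{k+1}|\mathcal F_k]\ge Z_k$. Otherwise we keep only the outcome $I_k=0$, and (20) gives
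$$\mathbb E[Z_{k+1}|\mathcal F_k]\ge\tfrac1N\exp(At_-\varepsilon^2)Z_k=2Z_k\ge Z_k+\exp(-A\bar\Phi).$$
Taking expectations and summing over $k$ yields $\exp(-A\bar\Phi)\,\mathbb E[T]\le1$, which is (22).

Each of the $T$ exceptional steps increases $\Phi$ by at most $\bar\Phi$. Summing (19) over the other steps gives
$$\mathbb E\sum_k\mathbf 1_{\{\|r_0(c_k)\|\le\varepsilon\}}\big(D_k+m\|\nu_k\|_1\big)\le\bar\Phi\,(1+\mathbb E[T]).$$
Since $T<\infty$ almost surely, the last assertion follows. The residuals are bounded on $K$, and $\mathbb E[D_k|\mathcal F_k]\ge\frac{t_-}N\sum_i\|r_i(c_k)\|^2$. This gives the remaining assertion. $\square$

We can now prove the main result.

**Theorem 3.7 (Global convergence for exact data).** *Let (A1)–(A3) hold, and let $\omega$ be as in Proposition 3.5. For every $c_0\in K$, every sequence generated by (8) satisfies $\|c_k-c^*\|\to0$ almost surely and in mean square. In particular, this holds for the clipped pSGD method (7) with exact data, under (A4) and (A5).*

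*Proof.* Fix a realization with $\sum_k(D_k+\|\nu_k\|_1)<\infty$. We may assume that $c_k\ne c^*$ for all $k$. Set $\varrho_k:=\min_l\|r_l(c_k)\|>0$. Then $t_-\varrho_k^2\le D_k\to0$, so $e_k\rightharpoonup0$ by Lemma 2.2(a). Moreover, the set
$$\mathcal N:=\{n:\ \varrho_n\le\varrho_k\text{ for all }k\le n\}$$
is infinite.

Let $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. Let $n\in\mathcal N$, $k<n$ and $i=I_k$. We apply Lemma 2.2(b) with $c=c_n$, $c'=c_k$ and an index $l$ attaining $\varrho_n$:
$$\begin{aligned}\langle h_k,\chi e_n\rangle&=t_k\big\langle r_i(c_k),\,G_{c_k}(\chi F_i(c_k)e_n)\big\rangle-\langle\nu_k,\chi e_n\rangle\\&\le C_\chi t_k\|r_i(c_k)\|\,\varrho_n+C\|\nu_k\|_1\ \le\ C_\chi\big(D_k+\|\nu_k\|_1\big).\end{aligned}$$
Since $e_n=e_j+\sum_{k=j}^{n-1}h_k$ for $j<n$, it follows that
$$\int_\Omega\chi e_n^2\le\langle\chi e_j,e_n\rangle+C_\chi\sum_{k\ge j}\big(D_k+\|\nu_k\|_1\big).$$
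Let $n\to\infty$ in $\mathcal N$, and then $j\to\infty$. This shows that $\int\chi e_n^2\to0$ along $\mathcal N$. The $e_n$ are bounded in $L^\infty$, and $\|1-\chi\|_1$ can be made arbitrarily small. Hence $\|e_n\|\to0$ along $\mathcal N$.

If $\|e_k\|\le\rho$, then (5) gives $\langle g_{I_k},e_k\rangle\ge\frac12\|r_{I_k}\|^2$. Since $\Pi$ is nonexpansive and fixes $c^*$,
$$\|e_{k+1}\|^2\le\|e_k\|^2-D_k+\omega D_k\le\|e_k\|^2.$$
So the whole sequence converges. Mean square convergence follows because $K$ is bounded. $\square$

For smooth coefficients there is also a rate. It needs no smallness condition on $c_0-c^*$. The proof is given in Appendix A.

**Theorem 3.8 (Interior rate).** *In addition to the hypotheses of Theorem 3.7, let $a,b$ be constants, $f_i\in C^1(\Omega)$, $c^*\in C^2(\Omega)$, $c_0\in H^1_{\rm loc}(\Omega)$, and $t_k\le t_+<\infty$ for all $k$. Then, almost surely, for every compact $E\subset\Omega$,*
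$$\sum_k\|c_k-c^*\|_{L^2(E)}^4<\infty.$$
*In particular, $\min_{k\le n}\|c_k-c^*\|_{L^2(E)}=O(n^{-1/4})$, with a random constant.*

### 3.2 The noisy data case

**Theorem 3.9 (Global semi-convergence).** *Let (A1)–(A6) hold and let $c_0\in K$ be arbitrary. Let $\delta^j\to0$ be noise levels with corresponding data $y^{\delta^j}$, and run (7) for each $j$ with the same indices $(I_k)$. Then*
$$\big\|c^{\delta^j}_{k^*_{\delta^j}}-c^*\big\|\to0\qquad(j\to\infty)$$
*almost surely and in mean square.*

*Proof.* **Step 1: Local monotonicity.** We argue as in [12, Proposition 3.7]. Let $e=c_k^\delta-c^*$ satisfy $\|e\|\le\rho$, and suppose that $\|g^\delta\|>\gamma\delta_{I_k}$. Then $\lambda_k^\delta>0$ by (A5). Since $\eta\ge1/2$, estimate (5) gives
$$\langle g^\delta,e\rangle\ge\|r^\delta\|\big((1-\eta)\|r^\delta\|-(1+\eta)\delta_{I_k}\big)=\lambda_k^\delta\|g^\delta\|^2 .$$
Consequently,
$$\|c_{k+1}^\delta-c^*\|^2\le\|e\|^2-\theta_k(2-\theta_k)(\lambda_k^\delta)^2\|g^\delta\|^2\le\|e\|^2.$$
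If $\|g^\delta\|\le\gamma\delta_{I_k}$, the iterate does not move. So once the error is at most $\rho$, it never increases.

**Step 2: Stability.** Fix a realization for which the exact data iterates converge, and let $0<\tau<\rho$. Let $n$ be the first index with $\|c_n-c^*\|<\tau$.

For $k<n$ we have $c_k\ne c^*$, so $g_{I_k}(c_k)\ne0$. By Lemma 2.1 and the resolvent identity, $r^\delta$ and $g^\delta$ depend continuously on the iterate and the data. Hence step $k$ of (7), as a function of iterate, data and noise level, is continuous at $(c_k,y,0)$. By induction, $c_n^{\delta^j}\to c_n$.

For large $j$ we thus have $\|c_n^{\delta^j}-c^*\|<\tau$ and $k_{\delta^j}^*\ge n$. By Step 1, the error at the stopping index is less than $\tau$. This proves almost sure convergence, and dominated convergence completes the proof. $\square$

## 4 Examples

### 4.1 The negative gradient can point away from the solution

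Condition (2) implies $\langle g_i,e\rangle\ge(1-\eta)\|r_i\|^2$. This is the separation property on which [11, 12] are built. On large boxes it fails for every $\eta\le1$, including in the setting of [12, Section 4.3].

**Proposition 4.1.** *Let $d=3$ and let (A2) hold. Let $c^*\in L^\infty(\Omega)$ be nonnegative, with a positive lower bound on some ball. For each $i$ there is a nonnegative $c\in L^\infty(\Omega)$ with $\langle g_i(c),c-c^*\rangle<0$.*

*Proof.* We drop the index $i$. We may assume that $y\ge\kappa$ and $c^*y\ge\kappa$ near the origin, for some $\kappa>0$. Let $\varphi\ge0$ be smooth and radial, supported in the unit ball, with integral one. Its Newtonian potential $U$ is smooth and bounded, and $0\le U\le1/(4\pi|x|)$, with equality on the right for $|x|\ge1$.

For small $\ell>0$ set $R:=\ell^{1/4}$ and
$$v(x):=-\frac{\kappa}{2\|U\|_\infty}\Big(U(x/\ell)-\frac\ell RU(x/R)\Big).$$
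Then $v$ vanishes for $|x|\ge R$, and $|v|\le\kappa/2$. By scaling, there are $\kappa_1,\kappa_2>0$, independent of $\ell$, with
$$-\Delta v\le\kappa_1\ell^{1/4},\qquad \|v\|\le\kappa_1\ell R^{1/2},\qquad \|\nabla v\|^2\ge\kappa_2\ell .$$
For small $\ell$, the function $\hat c:=(c^*y+\Delta v)/(y+v)$ is therefore bounded and nonnegative, and $F(\hat c)=y+v$.

For every bounded $c\ge0$ and every $w\in V$, completing the square gives
$$2\langle f,w\rangle-\int_\Omega(|\nabla w|^2+cw^2)\le\langle f,F(c)\rangle-\|w-F(c)\|_V^2 .$$
Take $w=F((c^*+\hat c)/2)$ and average this inequality over $c\in\{c^*,\hat c\}$. The left hand side becomes $\langle f,w\rangle$, and we obtain
$$\langle f,w-y\rangle\le\tfrac12\langle f,v\rangle-\tfrac14\|\nabla v\|^2 .$$
Since $\|v\|=o(\ell)$, it follows that $\|w-y\|>\|v\|$ for small $\ell$.

Hence $s\mapsto\frac12\|F(c^*+s(\hat c-c^*))-y\|^2$ has a negative derivative at some $s\in(\frac12,1)$. At $c=c^*+s(\hat c-c^*)$, this derivative equals $\langle g(c),c-c^*\rangle/s$. $\square$

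### 4.2 The Landweber iteration can be trapped

Let $J(c):=\sum_i\|F_i(c)-y_i\|^2$. The clipped Landweber iteration for the full system is $c\mapsto\Pi(c-t\sum_ig_i(c))$.

**Proposition 4.2.** *There is an instance of (A1)–(A3), with $\Omega=(-1,1)$, $N=2$ and piecewise constant bounds, in which $J$ has a local minimizer $\bar c\ne c^*$ on $K$. It is a fixed point of the clipped Landweber iteration for every $t>0$. For all small $t$, that iteration fails to converge to $c^*$ from a neighborhood of $\bar c$ in $K$.*

*Proof.* **Step 1: A finite dimensional model.** For $z\in[\frac12,4]^4$, let $L(z)$ be the tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(1+z_1,2+z_2,2+z_3,1+z_4)$. Then $L(z)\ge\frac12I$. Set
$$\phi^0=(1,6,0,1),\quad\phi^1=(1,0,6,1),\quad z^*=(1,3,3,1),\quad z'=(2,1,1,2).$$
Let $H(z)\in\mathbb R^4$ collect the first and last entries of $L(z)^{-1}\phi^0$ and $L(z)^{-1}\phi^1$. Direct computation gives
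$$\begin{aligned}L(z^*)(1,1,1,1)&=L(z')(1,2,2,1)=(1,3,3,1),\\ L(z^*)(1,2,-2,-1)&=L(z')(1,3,-3,-1)=(0,11,-11,0).\end{aligned}$$
The two right hand sides have the same span as $\phi^0,\phi^1$. Hence $H(z')=H(z^*)$.

The matrix $L(z^*)$ maps $(4,1,1,4)$ to $(7,0,0,7)$, and $(6,1,-1,-6)$ to $(11,0,0,-11)$. So a vector in the kernel of $H'(z^*)$ is orthogonal to the entrywise products of these two vectors with $(1,1,1,1)$ and $(1,2,-2,-1)$. These products are
$$(4,1,1,4),\quad(6,2,2,6),\quad(6,1,-1,-6),\quad(4,2,-2,-4),$$
and they are linearly independent. Thus there is $\beta\in(0,\frac12)$ with $H(z)\neq H(z^*)$ for $0<|z-z^*|\le\beta$.

**Step 2: Realization by (1).** For small $\ell$, let $E_j:=(j\ell,j\ell+\ell^2)$, $j=1,\dots,4$. On $E_j$ set
$$a=\tfrac12\ell^{-3},\quad b=4\ell^{-3},\quad c^*=z_j^*\ell^{-3},\quad c'=z_j'\ell^{-3},\quad f_i=\phi_j^i\ell^{-3}.$$
Elsewhere set $a=f_i=0$, $b=2\ell$ and $c^*=c'=\ell$. Then (A1)–(A3) hold. For $c\in K$ define $z_j(c):=\ell\int_{E_j}c\in[\frac12,4]$. The estimates below are uniform in $c\in K$.

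Let $u=F_i(c)$ and $v_j:=u(j\ell)$. Since $f_i\le12c$, the maximum principle gives $0\le u\le12$. So $u''=O(\ell^{-3})$ on the $E_j$, and $u''=O(\ell)$ elsewhere. It follows that $u'=O(\ell^{-1})$, and that $u=v_j+O(\ell)$ on $E_j$.

Consequently, $\ell u'=v_{j+1}-v_j+O(\ell)$ between $E_j$ and $E_{j+1}$, and $\ell u'=O(\ell)$ on the two outer intervals. Integrating (1) over each $E_j$ gives $L(z(c))v=\phi^i+O(\ell)$. On the outer intervals, $u$ equals $v_1(1+x)$ and $v_4(1-x)$ up to $O(\ell)$. Therefore
$$J(c)=\tfrac13|H(z(c))-H(z^*)|^2+O(\ell).$$

**Step 3: The trap.** By Steps 1 and 2, we can fix $\ell$ so small that
$$J(c')<J_0:=\inf\{J(c):\ c\in K,\ \beta/2\le|z(c)-z^*|\le\beta\}.$$
The set $\{c\in K:|z(c)-z^*|\ge\beta\}$ contains $c'$ and is weakly sequentially compact. The second estimate in (4) holds with any element of $K$ in place of $c^*$, so $J$ is weakly sequentially continuous on $K$. Hence $J$ has a minimizer $\bar c$ on this set. It belongs to the relatively open set
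$$\mathcal U:=\{c\in K:\ |z(c)-z^*|>\beta,\ J(c)<J_0\}.$$
So $\bar c$ is a local minimizer on the convex set $K$, and hence a fixed point for every $t>0$.

For small $t$, a Landweber step does not increase $J$, by the argument used for (12). It also changes $z(c)$ by less than $\beta/2$. Thus $\mathcal U$ is invariant, and its closure does not contain $c^*$. $\square$

By Theorem 3.7, clipped pSGD converges almost surely to $c^*$ in this example, even when it starts at $\bar c$.

## 5 Conclusions

For problem (1) with nonnegative sources and a potential strictly inside a known box, the clipped and sufficiently under-relaxed pSGD method converges from every initial guess in the box, and it is a regularization method. This holds although the cone condition may fail and the least-squares functional may have spurious local minima. The proof uses the fact that each equation alone determines the potential. Sampling exploits this fact, whereas summing the gradients can lose it.

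Three limitations remain.

- The threshold $\omega$ depends on the box and the sources. We have not checked whether the value $\eta=0.99$ used in [12] satisfies (A5) for that experiment.
- For $N>1$, the bound (22) on the transient phase is exponential. If one instead chooses $I_k=0$ whenever $\|r_0(c_k)\|>\varepsilon$, then Proposition 3.5 gives $\sum_k\mathbb E[D_k]\le\bar\Phi$, without the exponential factor.
- The proofs use the clipping. We do not know whether global convergence holds without it.

## A Appendix: Proof of Theorem 3.8

Fix $\chi\in C_c^\infty(\Omega)$. In this appendix, $C$ may also depend on $\chi$, $c^*$ and $t_+$. Clipping at constant levels preserves $H^1_{\rm loc}(\Omega)$, so all iterates belong to this space. Define
$$\mathcal E(c):=\int_\Omega\chi^2\big(|\nabla e|^2+\tfrac43e^3\big).$$
We consider one step and drop the index $i$. We claim that

$$\mathcal E(c^+)-\mathcal E(c)\le-t\|\chi\nabla r\|^2+C(D+\|\nu\|_1). \tag{23}$$

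We have $e+tup=e^++\nu$ and $\nabla\nu\cdot\nabla c^+=0$ a.e. Hence
$$\|\chi\nabla(e+tup)\|^2\ge\|\chi\nabla e^+\|^2+2\int_\Omega\nu\operatorname{div}(\chi^2\nabla c^*)\ge\|\chi\nabla e^+\|^2-C\|\nu\|_1 .$$
The equations $\Delta u=cu-f$ and $\Delta p=cp-r$ give
$$\operatorname{div}(\chi^2\nabla(up))=\chi^2(2eup-ur)+\chi q,\qquad q:=\chi(2c^*u-f)p+2\chi\nabla u\cdot\nabla p+2\nabla\chi\cdot\nabla(up).$$
On compact sets, $p$ is bounded by $C\|r\|$ in $H^2$, and hence in $W^{1,6}$. With Lemma 2.1(iii), this gives $\|q\|_V\le C\|r\|$. Also, $t^2\|\nabla(up)\|^2\le CD$, because $t\le t_+$. Expanding the square, we obtain

$$\|\chi\nabla e^+\|^2-\|\chi\nabla e\|^2\le2t\!\int\!\chi^2eur-4\!\int\!\chi^2e^2(h+\nu)-2t\!\int\!\chi eq+C(D+\|\nu\|_1). \tag{24}$$

We now use $eu=-(-\Delta+c^*)r$. Testing with $\chi^2r$ gives
$$\int\chi^2eur\le-\|\chi\nabla r\|^2+C\|r\|\big(\|\chi\nabla r\|+\|r\|\big).$$
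For $v\in V$ we test with $\chi v/u$, and integrate by parts once more in the term containing $\nabla\chi$. This gives

$$\Big|\int\chi ev\Big|\le C\big(\|\chi\nabla r\|+\|r\|\big)\|v\|_V. \tag{25}$$

Finally,
$$\Big|4\int\chi^2e^2(h+\nu)-\tfrac43\int\chi^2\big((e^+)^3-e^3\big)\Big|\le C\big(\|h\|^2+\|\nu\|_1\big).$$
Insert these three estimates in (24), with $v=q$ in (25). Young's inequality and (9) then give (23).

By Corollary 3.6, the terms $D_k+\|\nu_k\|_1$ are almost surely summable. The cubic part of $\mathcal E$ is bounded on $K$, and $t_k\ge t_-$. So (23) yields
$$\sup_k\|\chi e_k\|_V<\infty,\qquad\sum_k\big(\|\chi\nabla r_{I_k}(c_k)\|^2+\|r_{I_k}(c_k)\|^2\big)<\infty .$$
Taking $v=\chi e_k$ in (25) and squaring gives $\sum_k\|\chi e_k\|^4<\infty$. It remains to choose $\chi=1$ on $E$. $\square$
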